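\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathcal S}
\newcommand{\sT}{\mathsf T}
\newcommand{\sM}{\mathsf M}

\title{The detection boundary for hidden periodicities\\ in Hilbert space valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How weak can a periodic signal of unknown integer period $d$ and arbitrary shape be, and still be detected in $n$ Hilbert space valued observations? We consider stationary noise with finite variance and polynomially decaying physical dependence, with no condition on the eigenvalues. We construct a test which folds the data at all trial periods, and we derive its null limit. If $d=o(n)$ and $d$ diverges at least at a prescribed, arbitrarily slow rate, the test detects every signal whose mean power exceeds $2\sigma\sqrt{d\log d}/n$ by a fixed factor larger than one. Here $\sigma^2$ is the sum of the squared Hilbert--Schmidt norms of the autocovariance operators. For Gaussian noise with a nondegenerate spectral density, no test whose size is stable under vanishing perturbations of the noise can lower the constant $2$. If only $k\ge2$ complete cycles are observed, the corresponding Gaussian boundary is attainable under $p\ge2$ moments if and only if $pk\ge8$. The maximum of the periodogram can miss signals which exceed the boundary by a factor of order $\sqrt{d\log n}$.

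\medskip
\noindent\textbf{Keywords:} hidden periodicities, functional time series, minimax testing, epoch folding, periodogram, heavy tails.

\medskip
\noindent\textbf{MSC2020:} 62M10, 62M15, 62G10, 62C20, 62R10.
\end{abstract}

\section{Introduction}
There are two classical ways to look for a cycle of unknown length. One computes Fourier coefficients and examines the largest of them, as in the test of Fisher \cite{fisher}. The other cuts the record into pieces of a trial length, lays the pieces on top of each other, and measures how well they agree. This second method, called folding, is described by Whittaker and Robinson \cite{wr} and is routinely used in chronobiology and astronomy \cite{sb,sc}.

We are concerned with observations that are curves or vectors, and more generally elements of a real separable Hilbert space $H_0$. The model is
\begin{equation}\label{model}
Y_t=\mu+s(t)+X_t,\qquad t=1,\dots,n,
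\end{equation}
where $\mu\in H_0$, the noise $X=\{X_t\}$ is stationary and centered, and $s$ has an integer period $d\ge2$ and sums to zero over a period. The null hypothesis $\mathcal H_0$ is $s\equiv0$.

H\"ormann, Kokoszka and Nisol \cite{hkn} developed tests for known $d$. For unknown $d$, Cerovecki, Characiejus and H\"ormann \cite{cch} proposed the maximum of the periodogram,
\[
M_n(Y)=\max_{1\le j<n/2}\Bigl\|n^{-1/2}\sum_{t=1}^nY_te^{-2\pi\ii jt/n}\Bigr\|^2 .
\]
They proved a Gumbel limit, which extends the scalar theorem of Davis and Mikosch \cite{dm}; see also Lin and Liu \cite{ll}. Their test is shown to be consistent when $d=o(n^{1/4})$ and the first harmonic of $s$ is large enough \cite[Theorem~8]{cch}. That condition forces the mean power $d^{-1}\sum_{t=1}^d\|s(t)\|^2$ to be of larger order than $d^2\log n/n$. This leaves open which signals can be detected at all, and by which test.

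To describe our answer we need some notation. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $x\otimes y=\langle\cdot,y\rangle x$, and $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$. Put
\[
\Gamma_h=E[X_h\otimes X_0],\qquad F(\omega)=\sum_{h\in\mathbb Z}\Gamma_he^{-\ii h\omega},\qquad
\sigma^2=\sum_{h\in\mathbb Z}\|\Gamma_h\|_{\HS}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|F(\omega)\|_{\HS}^2\,d\omega .
\]
The operators $F(\omega)$ act on the complexification $H$ of $H_0$. A trial period $2\le d\le n/2$ divides $\{1,\dots,n\}$ into residue classes $\mathcal C_1,\dots,\mathcal C_d$, of sizes $n_r\ge2$. Let
\[
N_d=\sum_{r=1}^dn_r(n_r-1),\qquad w_r=\frac{n_r(n_r-1)}{N_d}.
\]
Thus $N_d$ is the number of ordered pairs of distinct times with the same phase. We measure the power of a $d$-periodic signal by
\[
\rho_d^2(s)=\min_{c\in H_0}\sum_{r=1}^dw_r\|s(r)-c\|^2 .
\]
This is the mean power if $d$ divides $n$, and in general the two agree up to a factor $1+O(d/n)$. Our main result identifies the detection boundary for diverging periods as
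\begin{equation}\label{boundary}
2\sigma\sqrt{\frac{\log d}{N_d}},\qquad\text{which equals}\quad(1+o(1))\,\frac{2\sigma\sqrt{d\log d}}{n}\quad\text{if }d=o(n).
\end{equation}

One test attains \eqref{boundary}, up to an additive term that matters only for very short periods, simultaneously for all $d\le n/4$ and all shapes (Theorems~\ref{th:null} and \ref{th:power}). The noise must be weakly dependent with finite variance, and it may be nonlinear. No model is fitted to it. For nondegenerate Gaussian noise the boundary cannot be improved at any diverging scale of periods (Theorem~\ref{th:lower}). When $d\log d=o(n)$, this is so even if the law of the noise is known.

For $n/4<d\le n/2$ the record contains only $k=2$ or $3$ complete cycles, and outliers of the noise can imitate a periodic spike. With $p$ moments, \eqref{boundary} remains attainable exactly when $pk\ge8$. Otherwise the critical power is $n^{4/(pk)-1+o(1)}$ (Theorems~\ref{th:power} and \ref{th:heavy}).

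To our knowledge these results are new also for $H_0=\mathbb R$. Estimation of an integer period in a scalar sequence is studied in \cite{shg,vl}. Fromont and L\'evy-Leduc \cite{fl} obtain adaptive separation rates for smooth periodic signals in scalar Gaussian noise. Sagawa, Liu and Patilea \cite{slp} give an information criterion for periodicities in functional time series.

Several of our tools are borrowed. For fixed $d$, our statistic is a version of the functional analysis of variance in \cite{hkn}, with the diagonal removed as in Chen and Qin \cite{cq}. We combine the periods by an additive penalty in the manner of D\"umbgen and Spokoiny \cite{ds}. Dependence is handled with the coefficients of Wu \cite{wu} and with $m$-dependent approximation as in \cite{ll}. The scalar form of $\sigma$ also governs the largest sample autocovariance \cite{xw}. The Gaussian lower bound uses the truncated second moment method; see Ingster and Suslina \cite{is}.

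Section~\ref{s:main} contains the test and the main theorems. Section~\ref{s:heavy} treats records with few cycles, and Section~\ref{s:per} compares the test with $M_n$. Section~\ref{s:concl} concludes. All proofs are in Section~\ref{s:proofs}.

\section{Main results}\label{s:main}
The upper bounds hold uniformly over a class $\mathcal P$ of noise processes, which may consist of a single process.

\begin{assumption}\label{a:dep}
There are $p\ge2$ and $K_0<\infty$ with the following properties. Every $X\in\mathcal P$ is centered and has the form $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with iid $\varepsilon_t$. If $X_j'$ is obtained from $X_j$ by replacing $\varepsilon_0$ with an independent copy, then
\[
\|X_j-X_j'\|_p\le K_0(1+j)^{-8},\qquad j\ge0 .
\]
Moreover $\sigma\ge1/K_0$, and the variables $\|X_0\|^2$, $X\in\mathcal P$, are uniformly integrable.
\end{assumption}
Uniform integrability is automatic for a single process, or if $p>2$. The assumption covers nondegenerate iid noise and causal functional autoregressions whose innovations have $p$ moments. We have not optimized the exponent $8$.

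\subsection{The test}
For $z=(z_1,\dots,z_n)\in H_0^n$ let $\bar z_r$ be the mean over $\mathcal C_r$, and let $\bar z_w=\sum_rw_r\bar z_r$. Define the between-class and within-class variations, and their difference, by
\[
A_d(z)^2=\sum_{r=1}^dw_r\|\bar z_r-\bar z_w\|^2,\qquad
B_d(z)^2=\frac1{N_d}\sum_{r=1}^d\sum_{t\in\mathcal C_r}\|z_t-\bar z_r\|^2,\qquad V_d=A_d^2-B_d^2 .
\]
A $d$-periodic $s$ satisfies $V_d(s)=A_d(s)^2=\rho_d^2(s)$.

We apply $V_d$ to clipped data. Let $L=n^{1/8}$, let $\psi(x)=x\min\{1,L/\|x\|\}$, and put $Z_t=\psi(Y_t-\bar Y)$, where $\bar Y$ is the sample mean. With $0/0=0$, set
\[
\hat\sigma^2=\sum_{|h|\le\log n}\Bigl\|\frac1n\sum_{t=1}^{n-|h|}Z_{t+|h|}\otimes Z_t\Bigr\|_{\HS}^2,\qquad
S_d=\sqrt{\frac{N_d}2}\,\frac{V_d(Z)}{\hat\sigma}.
\]
The first statistic is
\[
T_n=\max_{2\le d\le n/2}(S_d-c_d),\qquad c_d=\sqrt{2\log d}+(\log d)^{1/4}.
\]

Clipping can remove a signal that is concentrated on a few phases. The second statistic recovers such a signal by asking whether large values recur. Put $k_d=\min\{4,\lfloor n/d\rfloor\}$. Split each $\mathcal C_r$ into $k_d$ consecutive groups whose sizes differ by at most one, and let $\bar Y_{r,i}$ be the group means. Define
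\[
G_r=\min_{1\le i\le k_d}\|\bar Y_{r,i}-\bar Y\|^2,\qquad R_d=\sum_{r=1}^dw_rG_r\,I_{\{G_r>L^2/16\}},
\]
and the thresholds
\[
\eta_d=\begin{cases}(\log d)^{1/3}N_d^{-1/2},&pk_d\ge8,\\ n^{4/(pk_d)-1}\log n,&pk_d<8.\end{cases}
\]
The first case applies to all $d\le n/4$, whatever the value of $p$.

Fix any sequence $a_n\to\infty$ with $a_n\le\log n$. \emph{The test $\phi_n$ rejects $\mathcal H_0$ if $T_n>a_n$, or if $R_d>\eta_d$ for some $2\le d\le n/2$.}

\subsection{Size and power}
Let $\mathcal G(\omega)$, $\omega\in2\pi\mathbb Q\cap(0,\pi]$, be independent centered Gaussian elements with covariance $F(\omega)$. They are circular complex for $\omega<\pi$ and real for $\omega=\pi$. Put $\mathcal G(2\pi-\omega)=\overline{\mathcal G(\omega)}$.

\begin{Theorem}\label{th:null}
Suppose that $\mathcal H_0$ and Assumption~\ref{a:dep} hold.
\begin{itemize}
\item[(i)] $P(\phi_n\text{ rejects})\to0$, uniformly in $\mu\in H_0$ and $X\in\mathcal P$.
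\item[(ii)] For each $X\in\mathcal P$, the statistic $T_n$ converges in distribution to
\[
T=\sup_{d\ge2}\Bigl\{\frac1{\sigma\sqrt{2d}}\Bigl(\sum_{j=1}^{d-1}\|\mathcal G(2\pi j/d)\|^2-d\,E\|X_0\|^2\Bigr)-c_d\Bigr\}.
\]
The supremum is almost surely attained. The law of $T$ is continuous if $F(\omega)\ne0$ for all $\omega$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{th:power}
Suppose that Assumption~\ref{a:dep} holds, let $\gamma>0$, and put
\[
b_{n,d}=\begin{cases}\sigma\sqrt{2/N_d}\,\bigl(\sqrt{2\log d}+a_n\bigr),&pk_d\ge8,\\[2pt] n^{4/(pk_d)-1}\log^2n,&pk_d<8.\end{cases}
\]
Then $P(\phi_n\text{ rejects})\to1$, uniformly in $\mu\in H_0$, $X\in\mathcal P$, $2\le d\le n/2$, and all $d$-periodic $s$ with $\rho_d^2(s)\ge(1+\gamma)b_{n,d}$.
\end{Theorem}

In the first case, $b_{n,d}$ is asymptotic to \eqref{boundary} once $a_n=o(\sqrt{\log d})$. For bounded $d$ it is of order $a_n/n$, where $a_n$ may diverge arbitrarily slowly. The search over all periods therefore costs no factor $\log n$ when the true period is short.

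A prescribed level $\alpha\in(0,1)$ can be obtained by subsampling \cite{pr}. Let $n'=\lfloor\sqrt n\rfloor$. Compute $T_{n'}$ on each of $\lfloor n/n'\rfloor$ consecutive disjoint blocks of length $n'$, and let $\hat c_\alpha$ be the empirical $(1-\alpha)$-quantile of these values.

\begin{Corollary}\label{cor}
Let $X$ satisfy Assumption~\ref{a:dep}, with $F(\omega)\ne0$ for all $\omega$. Consider the test which rejects if $T_n>\hat c_\alpha$ or if $\phi_n$ rejects. Its size tends to $\alpha$, and the conclusion of Theorem~\ref{th:power} holds for it.
\end{Corollary}

\subsection{Optimality}
\begin{assumption}\label{a:gauss}
The process $X$ is stationary, centered and Gaussian. Its autocovariances are the Fourier coefficients of $F(\omega)=\Sigma^{1/2}Q(\omega)\Sigma^{1/2}$. Here $\Sigma\ne0$ is a nonnegative trace-class operator on $H_0$. The function $Q$ is $2\pi$-periodic and continuous in operator norm, its Fourier coefficients map $H_0$ into itself, and $Q(\omega)\ge cI$ for some $c>0$ and all $\omega$.
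\end{assumption}
This includes iid Gaussian noise with any nonzero covariance. It also includes every Gaussian vector series with a continuous nonsingular spectral density.

\begin{Theorem}\label{th:lower}
Suppose that Assumption~\ref{a:gauss} holds. Let $0<\gamma<1$ and $D=D_n\to\infty$ with $D\le n/2$. There are a finite-order Gaussian moving average $W$, independent of $X$, and numbers $\theta_n\to0$, such that every sequence of tests satisfies
\[
\liminf_{n\to\infty}\Bigl\{P\bigl(\text{reject}\mid Y=X+\theta_n^{1/2}W\bigr)+\sup P\bigl(\text{accept}\mid Y=\mu+s+X\bigr)\Bigr\}\ge1 .
\]
The supremum is over $\mu\in H_0$, $(1-\gamma)D\le d\le D$, and $d$-periodic $s$ with
\[
\rho_d^2(s)\ge(1-\gamma)\,2\sigma\sqrt{\log d/N_d}.
\]
If $D\log D=o(n)$, the conclusion also holds with $\theta_n=0$.
\end{Theorem}

\begin{rmrk}
If $X$ also satisfies Assumption~\ref{a:dep}, then so does the class $\{X+\theta^{1/2}W:0\le\theta\le\theta_0\}$ for small $\theta_0$. Theorems~\ref{th:null}--\ref{th:lower} thus give matching bounds for the same testing problem. The perturbation expresses that the variance of the noise is unknown. For iid Gaussian noise with known covariance, $\sum_t\|Y_t-\bar Y\|^2$ detects all signals whose power is of larger order than $n^{-1/2}$. This beats \eqref{boundary} when $d\log d/n\to\infty$.
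\end{rmrk}

\section{Few cycles and heavy tails}\label{s:heavy}
If $\lfloor n/d\rfloor=k$ is fixed, then \eqref{boundary} is of order $\sqrt{\log n/n}$. For $pk<8$, Theorem~\ref{th:power} asks for a polynomially stronger signal. The next theorem shows that its exponent is the correct one.

\begin{Theorem}\label{th:heavy}
Let $k\in\{2,3\}$, $2\le p<8/k$ and $0<a<4/(pk)$. There is a centered iid sequence $X$ with $E\|X_0\|^p<\infty$ such that every sequence of tests satisfies
\[
\liminf_{n\to\infty}\Bigl\{P(\text{reject}\mid Y=X)+\sup P(\text{accept}\mid Y=\mu+s+X)\Bigr\}\ge1 .
\]
The supremum is over $\mu\in H_0$, all $d$ with $\lfloor n/d\rfloor=k$, and $d$-periodic $s$ with $\rho_d^2(s)\ge n^{a-1}$.
\end{Theorem}

Hence the Gaussian boundary requires four moments with two cycles and $8/3$ moments with three cycles. With four or more cycles, finite variance suffices.

The reason is a count of coincidences. There are about $n^2$ choices of a period and a phase. For each choice, all $k$ observations can exceed a height $x$ with probability about $x^{-pk}$. The noise can therefore produce a periodic spike of height $n^{2/(pk)}$, and the power of this spike is $n^{4/(pk)-1}$.

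\section{Comparison with the maximum of the periodogram}\label{s:per}
The statistic $M_n$ looks at one harmonic at a time. It loses power when the signal is spread over many of them.

\begin{Proposition}\label{pr:per}
Let $X$ be iid Gaussian, and let $\lambda_1>0$ be the largest eigenvalue of $\Gamma_0$. Fix $0<\beta<1$ and $0<c<\lambda_1(1-\sqrt\beta)^2$. If $d$ divides $n$ and $2\le d\le n^\beta$, there is a $d$-periodic signal with $\rho_d^2(s)=c(d-1)\log n/n$ for which $P(M_n(Y)=M_n(X))\to1$.
\end{Proposition}
The power of these signals exceeds \eqref{boundary} by a factor of order at least $\sqrt{d\log n}$. Yet any test based on $M_n$ alone rejects them, asymptotically, no more often than it rejects pure noise.

\section{Conclusion}\label{s:concl}
We have located the detection boundary for signals of unknown integer period and arbitrary shape. It depends on the noise through the single number $\sigma$. For weakly dependent noise, a folding test attains it under finite variance as soon as four cycles are observed.

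Optimality is meant in the worst-case sense: for a particular non-Gaussian noise, weaker signals may be detectable. Our results are asymptotic, and we have not studied the finite-sample effect of $L$ and $a_n$. Non-integer periods are not covered.

\section{Proofs and auxiliary lemmas}\label{s:proofs}
In Sections~\ref{s:pmain} and \ref{s:aux}, the constants in $\lesssim$ and $\asymp$ depend only on $\mathcal P$. The symbols $O_P$ and $o_P$ are uniform in $X\in\mathcal P$ and, when a single period is considered, in $d$ and $s$.

We use two standard inequalities for independent $\xi_i$. Rosenthal's inequality (see \cite{pinelis}) states that, for $\ell\ge2$,
\[
\Bigl\|\sum\xi_i\Bigr\|_\ell\le C_\ell\Bigl\{v+\Bigl(\sum E\|\xi_i\|^\ell\Bigr)^{1/\ell}\Bigr\}.
\]
Here $v=(\sum E\|\xi_i\|^2)^{1/2}$ for centered Hilbert space valued $\xi_i$, and $v=\sum E\xi_i$ for nonnegative $\xi_i$. Bernstein's inequality \cite[Section~2.7]{blm} states that real variables with $\xi_i\le b$, $E\xi_i\le0$ and $\sum E\xi_i^2\le v$ satisfy
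\[
P\Bigl(\sum\xi_i>x\Bigr)\le\exp\{-x^2/(2v+2bx/3)\},\qquad x>0.
\]

Next we collect some elementary facts. For $2\le d\le n/2$ we have $n_r\asymp n/d$, $w_r\asymp1/d$ and $n\le N_d\asymp n^2/d$. Expanding the squares gives
\begin{equation}\label{ustat}
V_d(z)=\frac1{N_d}\sum_{r=1}^du_r(z)-\|\bar z_w\|^2,\qquad u_r(z)=\sum_{t,t'\in\mathcal C_r,\ t\ne t'}\langle z_t,z_{t'}\rangle .
\end{equation}
The seminorm $|z|_d=(A_d(z)^2+B_d(z)^2)^{1/2}$ vanishes on constant sequences, and
\begin{equation}\label{pert}
|V_d(z+e)-V_d(z)|\le2|z|_d|e|_d+|e|_d^2,\qquad |e|_d^2\le2\max_t\|e_t\|^2 .
\end{equation}
Write $\tilde s(t)=s(t)-n^{-1}\sum_{t'=1}^ns(t')$ and $\rho=\rho_d(s)$. Then $Z_t=\psi(X_t+\tilde s(t)-\bar X)$. Since $w_r\asymp n_r/n$,
\begin{equation}\label{energy}
\sum_rw_r\|\tilde s(r)\|^2\asymp\frac1n\sum_{t=1}^n\|\tilde s(t)\|^2\asymp\rho^2 .
\end{equation}
The map $\psi$ is the projection onto a closed convex set. Hence $\psi$ and $\chi(x)=x-\psi(x)$ are both $1$-Lipschitz.

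For a centered process $\xi$ let $\xi_t^{(m)}=E[\xi_t\mid\varepsilon_{t-m},\dots,\varepsilon_t]$ and $\xi_t^{(-1)}=0$. We shall mostly use
\begin{equation}\label{xizeta}
\nu(t)=E\psi(X_t+\tilde s(t)),\qquad \xi_t=\psi(X_t+\tilde s(t))-\nu(t),\qquad\zeta_t=\xi_t^{(m)},\quad m=\lfloor d^{1/6}\rfloor .
\end{equation}
Lemma~\ref{l:approx} gives $E\|\bar X\|^2+E\|\bar\zeta_w\|^2\lesssim1/n$ and
\begin{equation}\label{semi}
E|\xi|_d^2+E|\zeta|_d^2\lesssim d/n,\qquad E|\xi-\zeta|_d^2\lesssim(m+2)^{-14}d/n\le d^{-4/3}/n .
\end{equation}
Finally, $\sigma_n$ denotes the quantity $\sigma$ of the process $\psi(X_t)-E\psi(X_t)$.

\subsection{Proofs of the upper bounds}\label{s:pmain}
\begin{proof}[Proof of Theorem~\ref{th:null}]
Here $\tilde s=0$. Let $d_0$ be as in Lemma~\ref{l:fold}. For $d\ge d_0$ let $\mathcal E_d$ be the event
\[
|\xi-\zeta|_d\le n^{-1/2},\qquad\sum_ru_r(\zeta)\le\sigma_n\sqrt{2N_d}\,\bigl(\sqrt{2\log d}+2\bigr).
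\]
By \eqref{semi} and Lemma~\ref{l:fold}, $P(\mathcal E_d^c)$ is bounded by a summable sequence which depends neither on $n$ nor on $X$.

We have $B_d(\xi)^2\le N_d^{-1}\sum_t\|X_t\|^2$. Hence \eqref{ustat} and \eqref{pert} show that, on $\mathcal E_d$,
\[
|Z-\zeta|_d\le n^{-1/2}+\sqrt2\,\|\bar X\|,\qquad
|\zeta|_d^2=V_d(\zeta)+2B_d(\zeta)^2\lesssim\frac dn\Bigl(1+\frac1n\sum_t\|X_t\|^2\Bigr).
\]
By \eqref{pert}, $\sqrt{N_d}\,|V_d(Z)-V_d(\zeta)|$ is therefore bounded on $\mathcal E_d$ by an $O_P(1)$ variable which does not depend on $d$. Lemma~\ref{l:sigma} gives $\sigma_n/\hat\sigma=1+O_P(1/\log n)$. Thus there is one sequence $\Xi_n=O_P(1)$ such that $S_d\le\sqrt{2\log d}+\Xi_n$ on $\mathcal E_d$, for every $d\ge d_0$. Since $c_d-\sqrt{2\log d}\to\infty$, it follows that
\begin{equation}\label{tail}
\lim_{J\to\infty}\limsup_{n\to\infty}\sup_{X\in\mathcal P}P\Bigl(\max_{J<d\le n/2}(S_d-c_d)>x\Bigr)=0\qquad\text{for all }x\in\mathbb R.
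\end{equation}
For fixed $d$ we have $|V_d(Z)|\le|Z|_d^2=O_P(1/n)$, so that $S_d=O_P(1)$. Hence $T_n=O_P(1)$. Together with Lemma~\ref{l:rec} this proves (i).

For (ii), fix $X$ and $d$, and write $Z_t=X_t-\bar X-\chi(X_t-\bar X)$. On $\{\|\bar X\|\le L/2\}$,
\[
\|\chi(X_t-\bar X)-\chi(X_t)\|\le\|\bar X\|\,I_{\{\|X_t\|>L/2\}} .
\]
The $L^2$ dependence coefficients of $\chi(X_t)$ are at most $\min\{K_0(1+j)^{-8},2\|\chi(X_0)\|_2\}$, so their sum tends to zero. These two facts and Lemma~\ref{l:approx} give $A_d(Z-X)=o_P(n^{-1/2})$. The ergodic theorem gives $nB_d(Z)^2\to dE\|X_0\|^2$ in probability, and Lemma~\ref{l:sigma} gives $\hat\sigma\to\sigma$.

The normalized means of $X$ over the residue classes modulo $J!$ are jointly asymptotically Gaussian. This holds for $X^{(m)}$, with $m$ fixed, by the central limit theorem for $m$-dependent sequences in a Hilbert space. Lemma~\ref{l:approx} allows us to let $m\to\infty$. The limiting covariance is block circulant, and the discrete Fourier transform of the limit consists of the variables $\mathcal G(2\pi j/J!)$ and a term at frequency zero. By Parseval's identity, $nA_d(X)^2$ converges in distribution to $\sum_{j=1}^{d-1}\|\mathcal G(2\pi j/d)\|^2$, jointly for $d\le J$.

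Let $T_n^J$ and $T^J$ be the maxima restricted to $d\le J$. We have shown that $T_n^J\to T^J$ in distribution, jointly in $J$. By \eqref{tail} and $S_2=O_P(1)$, the quantity $\limsup_nP(T_n>T_n^J)$ tends to zero as $J\to\infty$. By the portmanteau theorem this quantity bounds $P(T^{J'}>T^J)$ for all $J'>J$, and hence it bounds $P(T>T^J)$. This proves the convergence and shows that the supremum is attained. If $F$ has no zero, each term in the supremum has a continuous law, and therefore so does $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
In both cases of the definition of $b_{n,d}$ we have, uniformly and for large $n$,
\begin{equation}\label{size}
\rho^2\ge(1+\gamma)\sigma\sqrt{2/N_d}\,\bigl(\sqrt{2\log d}+a_n\bigr),\qquad \eta_d=o(\rho^2),\qquad\sqrt d/n=o(\rho^2).
\end{equation}
Call a residue $r$ large if $\|\tilde s(r)\|>L/2$, and put $\beta=\sum_{r\text{ large}}w_r\|\tilde s(r)\|^2$.

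\emph{Case 1: $\beta>8\eta_d$.} For each $r$, the event $\max_i\|\bar X_{r,i}-\bar X\|\le L/4$ has probability $1-O(L^{-2})$. If it occurs and $r$ is large, then $G_r\ge\|\tilde s(r)\|^2/4>L^2/16$. By Markov's inequality, with probability $1-O(L^{-2})$ the residues for which it fails contribute at most $\beta/2$ to $\beta$. In that case $R_d\ge\beta/8>\eta_d$.

\emph{Case 2: $\beta\le8\eta_d$.} We show that $V_d(Z)=(1+o_P(1))\rho^2$. Note that $\nu(r)-\tilde s(r)=-E\chi(X_0+\tilde s(r))$. The norm of $E\chi(X_0+\tilde s(r))-E\chi(X_0)$ is always at most $\|\tilde s(r)\|$. If $r$ is not large, it is at most $\|\tilde s(r)\|P(\|X_0\|>L/2)$. Therefore, by \eqref{energy} and \eqref{size},
\[
A_d(\nu-\tilde s)^2\le\beta+P(\|X_0\|>L/2)^2\sum_rw_r\|\tilde s(r)\|^2=o(\rho^2),
\]
and $A_d(\nu)=(1+o(1))\rho$.

Write $Z=\nu+x$, so that $\|x_t-\xi_t\|\le\|\bar X\|$. Since $\nu$ is $d$-periodic,
\[
V_d(Z)=A_d(\nu)^2+2\sum_rw_r\langle\nu(r)-\bar\nu_w,\bar x_r\rangle+V_d(x).
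\]
The middle term is $O_P(\rho/\sqrt n)$. For $\xi$ this follows from Lemma~\ref{l:approx} and $w_r/n_r\lesssim1/n$, and for $x-\xi$ from the Cauchy--Schwarz inequality.

The last term is $O_P(\sqrt d/n)$. For $d<d_0$ this follows from $|V_d(x)|\le|x|_d^2$. For $d\ge d_0$, \eqref{pert} and \eqref{semi} give $V_d(x)=V_d(\zeta)+O_P(\sqrt d/n)$, and \eqref{ustat} with Lemma~\ref{l:fold} gives $V_d(\zeta)=O_P(\sqrt d/n)$. By \eqref{size}, both terms are $o_P(\rho^2)$.

It remains to divide by $\hat\sigma$. If $\rho\le1/\log n$, Lemma~\ref{l:sigma} gives $\hat\sigma=(1+o_P(1))\sigma$, and thus
\[
S_d\ge(1+\gamma-o_P(1))\bigl(\sqrt{2\log d}+a_n\bigr).
\]
This exceeds $c_d+a_n$ with probability tending to one, because $(\log d)^{1/4}=o(\sqrt{\log d}+a_n)$ uniformly in $d$. If $\rho>1/\log n$, the same lemma gives $\hat\sigma=O_P(\rho^2\log^2n)$. Since $N_d\ge n$, we then have $S_d>n^{1/4}>c_d+a_n$ with probability tending to one.
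\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The statement on power is immediate. Under $\mathcal H_0$, choose for each $n$ any two distinct blocks. In the proof of Theorem~\ref{th:null}(ii), the class sums of $X^{(m)}$ over these blocks become independent after $m$ terms are deleted. Hence the two values of $T_{n'}$ converge jointly to independent copies of $T$.

As the choice of blocks was arbitrary, the empirical distribution function of the block statistics converges in $L^2$, at each point, to the distribution function of $T$. The latter is continuous, so $P(T_n>\hat c_\alpha)\to\alpha$. Now apply Theorem~\ref{th:null}(i).
\end{proof}

\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
For an operator valued function $K(\omega)=\sum_hK_he^{-\ii h\omega}$, let $\sT(K)=(K_{t-t'})_{t,t'\le n}$ be the block Toeplitz operator on $H_0^n$. Fix $0<\delta<\gamma/2$, to be chosen small in terms of $\gamma$. Constants may depend on $X$, $\gamma$ and $\delta$, unless they are called absolute.

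\emph{Step 1: the prior.} Approximate $Q(\omega)\Sigma^{1/2}$, uniformly in Hilbert--Schmidt norm, by a trigonometric polynomial $\Phi(\omega)=\sum_h\Phi_he^{-\ii h\omega}$ with real coefficients of finite rank. Put $K=\Phi\Phi^*$, and let $K_h=0$ for $|h|>h_0$. Choose also a trigonometric polynomial $\Pi\ge Q^{-1}$, with real coefficients, which is uniformly close to $Q^{-1}$. The numbers
\[
\kappa_1=\frac1{2\pi}\int_{-\pi}^\pi\tr(\Sigma K)\,d\omega,\qquad\kappa_2=\frac1{2\pi}\int_{-\pi}^\pi\tr(\Pi K\Pi K)\,d\omega
\]
both equal $\sigma^2$ when $K=Q\Sigma Q$ and $\Pi=Q^{-1}$. We may therefore assume that $\sigma^2\kappa_2/\kappa_1^2\le1+\delta$. Define $\theta=\theta_n$ by
\[
\theta\kappa_1=(1-\gamma/2)\,2\sigma\sqrt{\log D/N_D},\qquad\text{so that}\quad\theta\asymp\sqrt{D\log D}/n .
\]

Let $U_t$ be iid standard Gaussian vectors, independent of $X$, in a finite dimensional space that contains the ranges of all $\Phi_h^*$. Put
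\[
W_t=\Sigma^{1/2}\sum_h\Phi_hU_{t-h},\qquad W_t^{d}=\Sigma^{1/2}\sum_h\Phi_hU_{(t-h)\bmod d}.
\]
Under the alternative we take $\mu+s(t)=\theta^{1/2}W_t^d$, where $d$ is a prime in $[(1-\delta)D,D]$. The variables $W_1^d,\dots,W_d^d$ are $h_0$-dependent on the cycle $\mathbb Z/d\mathbb Z$, and $E\|W_r^d\|^2=\kappa_1$ for large $d$. Chebyshev's inequality gives $\rho_d^2(s)=(1+o_P(1))\theta\kappa_1$. Since $N_d=\sum_{j\ne0}(n-|j|d)_+$ is nonincreasing in $d$, the signal belongs to the stated alternative with probability tending to one. The same formula gives $N_d\le(1+C\delta)N_D$, with $C$ absolute.

\emph{Step 2: reduction to finite dimension.} Put
\[
\sT_0=\sT(Q+\theta K),\qquad\Delta_d=\Bigl(\sum_{j\ne0}K_{t-t'+jd}\Bigr)_{t,t'\le n},\qquad\sM_d=\theta\,\sT_0^{-1/2}\Delta_d\sT_0^{-1/2}.
\]
Let $\Sigma^{1/2}$ act blockwise. The samples from $X+\theta^{1/2}W$ and $X+\theta^{1/2}W^d$ have covariances $\Sigma^{1/2}\sT_0\Sigma^{1/2}$ and $\Sigma^{1/2}(\sT_0+\theta\Delta_d)\Sigma^{1/2}$. They are the images, under the same Hilbert--Schmidt map $\Sigma^{1/2}\sT_0^{1/2}$, of Gaussian sequences with laws $P_0=N(0,I)$ and $P_d=N(0,I+\sM_d)$. It suffices to find a mixture of the $P_d$ whose total variation distance from $P_0$ tends to zero.

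Each $\sM_d$ has finite rank, so the likelihood ratios $\Lambda_d=dP_d/dP_0$ can be computed in finite dimension. Each block row of $\Delta_d$ has $O(n/D)$ nonzero blocks. Hence $\|\sM_d\|\lesssim\sqrt{\log D/D}\to0$ and $\|\Delta_d\|_{\HS}^2\lesssim N_D$.

\emph{Step 3: one period.} The inverse of a compression of a positive operator is at most the compression of its inverse. Thus $\sT_0^{-1}\le\sT(Q)^{-1}\le\sT(\Pi)$. The function $A\mapsto\tr(A\Delta_dA\Delta_d)$ is increasing on nonnegative operators, so
\[
\|\sM_d\|_{\HS}^2\le\theta^2\tr\bigl(\sT(\Pi)\Delta_d\sT(\Pi)\Delta_d\bigr).
\]
Expand this trace over four time indices. Their successive differences are $h_1$, $h_2+jd$, $h_3$ and $h_4+j'd$, with bounded $h_i$, and they sum to zero. For large $d$ this forces $j'=-j$ and $\sum h_i=0$. Each such choice occurs $(n-|j|d)_++O(1)$ times, and $|j|\lesssim n/d$. The trace is therefore $N_d\kappa_2+O(n/d)$. For small $\delta$ and large $n$ we obtain
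\[
\tfrac14\|\sM_d\|_{\HS}^2\le(1+o(1))(1+\delta)(1+C\delta)(1-\gamma/2)^2\log D\le(1-\gamma/2)\log D .
\]
Under $P_d$, the variable $\log\Lambda_d$ has variance $\frac12\|\sM_d\|_{\HS}^2$ and mean
\[
\tfrac12\{\tr\sM_d-\log\det(I+\sM_d)\}=(\tfrac14+o(1))\|\sM_d\|_{\HS}^2 .
\]
Consequently, uniformly in $d$,
\begin{equation}\label{trunc}
P_d(\Lambda_d>D^{1-\gamma/4})\to0 .
\end{equation}

\emph{Step 4: two periods.} Let $d$ and $e$ range over the primes in $[(1-\delta)D,D]$. We claim that
\begin{equation}\label{gram}
\sum_e|\tr(\Delta_d\Delta_e)|\lesssim N_D .
\end{equation}
Put $J=3n/D$. The left side is at most a constant times $n$ times the number of triples $(e,j,h)$ such that
\[
1\le j\le J,\qquad|h|\le2h_0,\qquad e\text{ divides }jd+h .
\]
It suffices to show that there are $O(J)$ such triples. Those with $e=d$ number $O(J)$. If $D\le\sqrt n$ and $e\ne d$, then $e$ and $h$ determine $j$ modulo $e$. This leaves at most $1+J/e\lesssim J/D$ values of $j$ for each of at most $D$ primes. If $D>\sqrt n$, then $0<jd+h\le4n$ has at most two prime factors exceeding $D/2$, for large $n$. This proves \eqref{gram}.

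By \eqref{gram}, the Gram matrix of the $\Delta_e$ has norm $O(N_D)$. Hence $\sum_e\tr(\Delta_eA)^2\lesssim N_D\|A\|_{\HS}^2$ for every Hilbert--Schmidt operator $A$. The choice $A=\theta^2\sT_0^{-1}\Delta_d\sT_0^{-1}$ gives
\[
\sum_e\tr(\sM_d\sM_e)^2\lesssim\theta^4N_D^2\lesssim\log^2D .
\]
For each $d$, only $O(\log^4D)$ primes $e$ can thus have $|\tr(\sM_d\sM_e)|>1/\log D$. By the prime number theorem and greedy selection, there is a set $\mathcal D$ of these primes, with $|\mathcal D|\gtrsim D/\log^5D$, which contains no such pair of distinct elements.

For distinct $d,e\in\mathcal D$, Gaussian integration gives
\begin{equation}\label{cross}
E_0\Lambda_d\Lambda_e=\det(I-\sM_d\sM_e)^{-1/2}=\exp\bigl\{\tfrac12\tr(\sM_d\sM_e)+O(\|\sM_d\|^2\|\sM_e\|_{\HS}^2)\bigr\}=1+o(1)
\end{equation}
uniformly.

\emph{Step 5: conclusion.} Let $\Lambda$ and $\Lambda'$ be the averages over $d\in\mathcal D$ of $\Lambda_d$ and of $\Lambda_dI_{\{\Lambda_d\le D^{1-\gamma/4}\}}$. By \eqref{trunc}, $E_0|\Lambda-\Lambda'|\to0$, and so $E_0\Lambda'\to1$. By \eqref{cross},
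\[
E_0\Lambda'^2\le D^{1-\gamma/4}/|\mathcal D|+1+o(1)=1+o(1).
\]
Thus $E_0|\Lambda-1|\to0$, which proves the first assertion.

If $D\log D=o(n)$, then $\|\theta\sT_0^{-1/2}\sT(K)\sT_0^{-1/2}\|_{\HS}^2\lesssim\theta^2n\to0$. The Kullback--Leibler divergence between the samples from $X$ and from $X+\theta^{1/2}W$ then tends to zero. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heavy}]
Choose $p'>p$ and $a'$ with $a<a'<4/(p'k)$, and let $v$ be a unit vector. Let $\varepsilon_{t,j}$, $j\ge1$, be independent, taking each of the values $\pm1$ with probability $\pi_j=2^{-jp'}$ and the value $0$ otherwise. Put $X_t=v\sum_{j\ge1}2^j\varepsilon_{t,j}$. Then $\|X_t\|_p\le\sum_j2^j(2\pi_j)^{1/p}<\infty$. Choose $j=j_n$ with $4^j\asymp n^{a'}$. Then $\pi_j\to0$, $n^2\pi_j^k\to\infty$ and $n\pi_j\to\infty$.

Let $\mathcal F$ be the family of all residue classes with exactly $k$ elements, for all $d$ with $\lfloor n/d\rfloor=k$. Each such $d$ contributes $(k+1)d-n$ classes, so $|\mathcal F|\asymp n^2$. Draw $\mathcal C$ uniformly from $\mathcal F$ and put $\mu+s(t)=2^jvI_{\{t\in\mathcal C\}}$ for $1\le t\le n$. This signal has $\rho_d^2(s)\asymp n^{a'-1}$, which exceeds $n^{a-1}$ for large $n$.

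With probability at least $1-2k\pi_j$, adding the signal has the same effect as resetting $\varepsilon_{t,j}$ to $1$ for all $t\in\mathcal C$. The likelihood ratio of the reset array with respect to the original array is
\[
\Lambda=\frac1{|\mathcal F|}\sum_{\mathcal C\in\mathcal F}\pi_j^{-k}\prod_{t\in\mathcal C}I_{\{\varepsilon_{t,j}=1\}} .
\]
A point lies in at most $n$ members of $\mathcal F$, and two distinct points lie in at most $k-1$ members. Hence, with $\mathcal C'$ an independent copy of $\mathcal C$,
\[
E\Lambda^2=E\pi_j^{-|\mathcal C\cap\mathcal C'|}\le1+O\Bigl(\frac1{n\pi_j}+\frac1{n^2\pi_j^k}\Bigr)\to1 .
\]
The total variation distance between the two arrays, and therefore between the two samples, tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:per}]
Take $s(t)=x(I_{\{d\mid t\}}-1/d)$, where $\|x\|^2=cd^2\log n/n$. Then $\rho_d^2(s)=c(d-1)\log n/n$. Among the Fourier frequencies, the normalized transform of $s$ vanishes except at the multiples of $2\pi/d$, where its squared norm is $c\log n$.

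The periodogram norms of $X$ are iid copies of $\sum_i\lambda_iE_i$, where the $\lambda_i$ are the eigenvalues of $\Gamma_0$ and the $E_i$ are independent standard exponential variables. Their tail is $\exp\{-(1+o(1))y/\lambda_1\}$ as $y\to\infty$. Their maximum is therefore at most $(\beta+o_P(1))\lambda_1\log n$ over the multiples of $2\pi/d$, and it is $(1+o_P(1))\lambda_1\log n$ over the other frequencies. Since $\sqrt{\beta\lambda_1}+\sqrt c<\sqrt{\lambda_1}$, both $M_n(X)$ and $M_n(Y)$ are attained at one of the other frequencies, with probability tending to one.
\end{proof}

\subsection{Auxiliary lemmas}\label{s:aux}
The first lemma is standard; compare \cite[Lemma~3.1]{ll}.

\begin{lem}\label{l:approx}
Let $\xi_t=f_t(\varepsilon_t,\varepsilon_{t-1},\dots)$ be centered, with values in a Hilbert space, and let $\ell\ge2$. Suppose that replacing $\varepsilon_{t-j}$ with an independent copy changes $\xi_t$ by at most $\delta_j$ in $L^\ell$. Put $\Theta_m=\sum_{j>m}\delta_j$. Then, for $m\ge-1$ and bounded linear maps $O_t$ into a Hilbert space,
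\[
\|\xi_t-\xi_t^{(m)}\|_\ell\le\Theta_m,\qquad\Bigl\|\sum_tO_t(\xi_t-\xi_t^{(m)})\Bigr\|_2\le\Theta_m\Bigl(\sum_t\|O_t\|^2\Bigr)^{1/2}.
\]
Moreover $\|E[\xi_{t+h}\otimes\xi_t]\|_{\HS}\le\Theta_{-1}\Theta_{|h|-1}$, and the same bound holds for each $\xi^{(m)}$.
\end{lem}
\begin{proof}
The increment $\xi_t^{(j)}-\xi_t^{(j-1)}$ is a conditional expectation of the change caused by replacing $\varepsilon_{t-j}$. Its $L^\ell$ norm is thus at most $\delta_j$. It has conditional mean zero given $(\varepsilon_i)_{i>t-j}$, while the $j$th increments at later times are functions of these variables. So for fixed $j$ the increments are uncorrelated. Summing over $j>m$ gives the first two bounds.

The third bound follows because $\xi_{t+h}^{(h-1)}$ is independent of $\xi_t$ for $h\ge0$. The process $\xi^{(m)}$ satisfies the hypothesis with the same $\delta_j$.
\end{proof}
For centered $1$-Lipschitz functions of $X_t$, Assumption~\ref{a:dep} gives $\Theta_m\lesssim(m+2)^{-7}$. Suppose that two stationary processes with this bound are at $L^2$ distance $y$. Then their lag $h$ autocovariances differ by $O(\min\{y,(1+|h|)^{-7}\})$, and their values of $\sigma$ satisfy
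\begin{equation}\label{cont}
|\sigma-\sigma'|\lesssim y^{1/2}.
\end{equation}

\begin{lem}\label{l:sigma}
Under Assumption~\ref{a:dep}, $\sigma_n\to\sigma$ uniformly over $\mathcal P$, and
\[
|\hat\sigma-\sigma_n|=O_P\bigl(1/\log n+\sqrt{\log n}\,(\rho+\rho^2)\bigr).
\]
\end{lem}
\begin{proof}
Uniform integrability gives $\|\chi(X_0)\|_2\to0$, so the first claim follows from \eqref{cont}.

By \eqref{energy}, $n^{-1}\sum_t\|Z_t-\psi(X_t)\|^2=O_P(\rho^2+1/n)$. Replacing $Z_t$ with $\psi(X_t)$ therefore changes all the operators in the definition of $\hat\sigma$ by $O_P(\rho+\rho^2+n^{-1/2})$, simultaneously in $h$.

For $0\le h\le\log n$, the dependence coefficients of the process $\psi(X_{t+h})\otimes\psi(X_t)$, in Hilbert--Schmidt norm, sum to $O(L)$. By Lemma~\ref{l:approx}, its average deviates from its expectation by $O(L/\sqrt n)$ in $L^2$. That expectation differs from the lag $h$ autocovariance of $\psi(X_t)$ by $O(h/n+L^{-2})$, because $\|E\psi(X_0)\|=\|E\chi(X_0)\|\lesssim1/L$. The omitted lags have $\ell^2$ norm $O(\log^{-6}n)$. The triangle inequality in $\ell^2$ completes the proof.
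\end{proof}

\begin{lem}\label{l:fold}
Suppose that Assumption~\ref{a:dep} holds, and let $\zeta$ be as in \eqref{xizeta}. There is $d_0$ such that, for $d_0\le d\le n/2$, the sum $\sum_ru_r(\zeta)$ has mean zero and variance $O(N_d)$. If $s=0$, then also
\[
P\Bigl(\sum_ru_r(\zeta)>\sigma_n\sqrt{2N_d}\,\bigl(\sqrt{2\log d}+2\bigr)\Bigr)\lesssim d^{-1}e^{-\sqrt{2\log d}},
\]
and the right side is summable in $d$.
\end{lem}
\begin{proof}
Take $d_0$ so large that $d>2m$, and that $\sigma_n\ge1/(2K_0)$ for $n\ge2d_0$. The $\zeta_t$, $t\in\mathcal C_r$, are independent, so $u_r=u_r(\zeta)$ is centered. It depends only on innovations whose indices are congruent to one of $r-m,\dots,r$ modulo $d$. Sums of $u_r$ over sets at mutual cyclic distance greater than $m$ are therefore independent.

For $|h|\le m$, the pairs $(\zeta_t,\zeta_{t+h})$, $t\in r+d\mathbb Z$, are iid. In the expansion of $Eu_ru_{r+h}$, a term vanishes unless both inner products involve the same two pairs. In that case it equals $\|E[\zeta_{r+h}\otimes\zeta_r]\|_{\HS}^2$. Thus
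\begin{equation}\label{cov}
0\le Eu_ru_{r+h}\le2n_r(n_r-1)\,\|E[\zeta_{r+h}\otimes\zeta_r]\|_{\HS}^2 .
\end{equation}
Only second moments enter this bound. With Lemma~\ref{l:approx} it proves the first claim.

Now let $s=0$ and put $u_r^*=u_r/(\sigma_n\sqrt{2N_d})$. By \eqref{cov} and \eqref{cont}, every set $\mathcal I$ of residues satisfies
\begin{equation}\label{var}
E\Bigl(\sum_{r\in\mathcal I}u_r^*\Bigr)^2\le\bigl(1+O(d^{-1/2})\bigr)\sum_{r\in\mathcal I}w_r .
\end{equation}
We have $\|\zeta_t\|\le2L$ and $u_r=\|\sum_{\mathcal C_r}\zeta_t\|^2-\sum_{\mathcal C_r}\|\zeta_t\|^2$. Rosenthal's inequality gives $\|u_r\|_{300}\lesssim n_r+L^2$, and hence
\[
\|u_r^*\|_{300}\lesssim d^{-1/2}+d^{1/2}n^{-3/4}\lesssim d^{-1/4}.
\]

Divide the cycle of residues into alternating long and short arcs. The long arcs have length of order $d^{1/5}$ and at least $m$, and the short arcs have length $m$. The sums of $u_r^*$ over the long arcs are independent, and so are the sums over the short arcs. Each arc sum has $L^{300}$ norm $O(d^{-1/20})$. The probability that some arc sum exceeds $b=d^{-1/25}$ is therefore $O(d\cdot d^{-3})$.

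Replace each arc sum by its minimum with $b$. This makes its mean nonpositive and does not increase its second moment. For the long arcs, apply Bernstein's inequality with $x=\sqrt{2\log d}+1$ and, by \eqref{var}, $v=1+O(d^{-1/2})$. The resulting bound is $O(e^{-x^2/2})=O(d^{-1}e^{-\sqrt{2\log d}})$. For the short arcs, \eqref{var} gives $v\lesssim d^{-1/30}$, and $x=1$ yields the bound $\exp(-cd^{1/30})$. Adding the three probabilities proves the lemma.
\end{proof}

\begin{lem}\label{l:rec}
Under $\mathcal H_0$ and Assumption~\ref{a:dep}, $P(R_d>\eta_d\text{ for some }2\le d\le n/2)\to0$ uniformly over $\mathcal P$.
\end{lem}
\begin{proof}
Put $k=k_d$ and $q=\min\{4,pk/2\}\in[2,4]$. In both cases of the definition of $\eta_d$,
\begin{equation}\label{eta}
n\eta_d\gtrsim d^{2/q}(\log d)^{4/(3q)} .
\end{equation}
For a process $x$ define the scaled geometric means $g_r(x)=(n/d)\prod_{i=1}^k\|\bar x_{r,i}\|^{2/k}$, and let $\tau=nL^2/(128d)\gtrsim d^{1/4}$. If $\|\bar X\|\le L/8$ and $G_r>L^2/16$, then $G_r\le4(d/n)g_r(X)$ and $g_r(X)>2\tau$. Hence
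\begin{equation}\label{Rd}
nR_d\lesssim\sum_r(g_r(X)-\tau)_+\qquad\text{on }\{\|\bar X\|\le L/8\}.
\end{equation}

We decompose $g_r(X)$ according to the range of dependence. Let $2^J<d\le2^{J+1}$, and put
\[
v_{0,r}=g_r(X^{(1)}),\qquad v_{j,r}=|g_r(X^{(2^j)})-g_r(X^{(2^{j-1})})|\quad(1\le j\le J).
\]
For $j\le J$, different times in $\mathcal C_r$ involve disjoint sets of innovations. Multiply the group means by $\sqrt{n/d}$. By Rosenthal's inequality and Lemma~\ref{l:approx}, those of $X^{(2^j)}$ then have $L^p$ norm $O(1)$, and those of $X^{(2^j)}-X^{(2^{j-1})}$ have $L^p$ norm $O(2^{-7j})$.

Change the $k$ factors of $g_r$ one at a time, and use $|x^{2/k}-y^{2/k}|\le|x-y|^{2/k}$ for $x,y\ge0$. The factors are independent and $2q/k\le p$, so
\[
\|v_{j,r}\|_q\lesssim2^{-14j/k}\le8^{-j}.
\]
The same argument, with H\"older's inequality in place of independence, shows that the remainder $\Omega_0=\sum_r|g_r(X)-g_r(X^{(2^J)})|$ has $E\Omega_0\lesssim d\cdot d^{-14/k}\le d^{-2}$.

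Since $\sum_j2^{-j-1}\le1$, the sum in \eqref{Rd} is at most $\Omega_0+\Omega_1+\Omega_2$, where
\[
\Omega_1=\sum_{j,r}v_{j,r}I_{\{v_{j,r}>2^{-j}d^{1/q}\}},\qquad
\Omega_2=\sum_{j,r}v_{j,r}I_{\{2^{-j-1}\tau<v_{j,r}\le2^{-j}d^{1/q}\}} .
\]
For fixed $j$, each $v_{j,r}$ shares innovations with at most $2^{j+1}$ others. The residues can thus be split into at most $2^{j+1}+1$ sets, on each of which the $v_{j,r}$ are independent. Rosenthal's inequality for nonnegative variables, applied to each set, gives
\begin{align*}
\|\Omega_1\|_q&\lesssim\sum_j\Bigl\{d\,8^{-jq}(2^{-j}d^{1/q})^{1-q}+2^jd^{1/q}8^{-j}\Bigr\}\lesssim d^{1/q},\\
\|\Omega_2\|_{20}&\lesssim\sum_j\Bigl\{d\,8^{-jq}(2^{-j}\tau)^{1-q}+2^j\bigl(d\,8^{-jq}(2^{-j}d^{1/q})^{20-q}\bigr)^{1/20}\Bigr\}\lesssim d^{(5-q)/4}+d^{1/q}.
\end{align*}
Both exponents in the last bound are at most $2/q-1/10$, because $2/q+q/4\ge\sqrt2$ and $q\le4$. Markov's inequality and \eqref{eta} now give
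\[
P\bigl(R_d>\eta_d,\ \|\bar X\|\le L/8\bigr)\lesssim\frac1{d(\log d)^{4/3}}+\frac1{d^2}.
\]
This is summable in $d$. For each fixed $d$ we have $P(R_d>0)=O(L^{-2})\to0$, and also $P(\|\bar X\|>L/8)\to0$. Dominated convergence completes the proof.
\end{proof}

\end{document}
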